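# One-Bit Collapse in Deep Fair Learning: Optimal Representations for Binary Targets under a Strong Distance-Covariance Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Fair Learning trains an encoder and a head using cross-entropy, a distance-covariance penalty on a sensitive attribute, and a distance-covariance reward for label information. We ask what information the reward preserves. For a binary target, features in a Euclidean ball, and Lipschitz heads, we show that a sufficiently strong reward preserves one bit. Every population minimizer sends its inputs to exactly two points, outside an exceptional event whose probability is at most twice that of a layer around an explicit decision boundary. The bit is an optimal fairness-constrained classifier. The reward is sufficiently strong when the best reward-minus-penalty value of a single bit exceeds a fixed multiple of the Lipschitz constant. The result allows noisy labels, any bounded sensitive attribute, and either independence or separation. Its constants do not depend on the dimension, the radius, or the penalty weight. Near-minimizers obey a weaker bound down to a resolution proportional to their excess risk. Examples show that the order of the exceptional probability is sharp, and that the conclusion can fail for distance exponents between one and two and for three classes.

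## 1 Introduction

A fair representation is trained once and reused by other predictors, so it matters what the representation contains. Deep Fair Learning (DFL), introduced by Shi et al. (2025), learns a representation $R$ and a head $f$ by minimizing

$$
\mathbb E\,\ell(Y,f(R))+\lambda\,\mathrm{DC}(Z,R)-\mu\,\mathrm{DC}(\mathbf e_Y,R).
$$

Here $Z$ is a sensitive attribute, $\mathbf e_Y$ is the one-hot label, and $\mathrm{DC}$ is squared distance covariance. Their theory measures convergence to a population optimum, under smoothness and identifiability assumptions, but does not determine that optimum.

The last term is intended to keep the representation informative. With noisy labels, being fully informative means retaining the posterior $\eta(X)=\mathbb P(Y=1\mid X)$, as cross-entropy encourages. We ask how much of the posterior survives when the reward is strong.

For binary targets, the reward erases almost all of it. Let $V$ be the largest value of reward minus penalty attained by a single bit, and let $S$ be a bit attaining it. This bit thresholds an explicit score $w(X)$ at zero. Suppose that the features lie in a ball, the heads are $L$-Lipschitz, $V>0$, and $L\le10^{-4}V$. We prove that every population minimizer has two points $r_0,r_1$ with

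$$
\mathbb P(R\ne r_S)\le2\,\mathbb P\big(|w(X)|\le26L\big).
$$

At a fixed ratio $\lambda/\mu$, both $V$ and $w$ grow linearly in $\mu$.

Exact equality $R=r_S$ is the essential point. A comparison of objective values shows that the features form two tight clusters, but an arbitrarily small cluster can still encode the entire input. To exclude this, one must work at every scale. The fairness penalty is the obstacle: it makes some pairs of inputs repel, and its weight can be arbitrarily large. We construct a random contraction of the features whose effect on the penalty is controlled at every scale and in every dimension.

**Contributions.**

1. For binary targets under the conditions above, we prove exact two-point collapse outside a controlled exceptional event. We deduce what any retrained head can extract from a minimizer.
2. We prove a finite-resolution version for near-minimizers, which applies to fitted encoders with small excess risk.
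3. We give a matching lower bound on the exceptional probability when $\lambda=0$, and counterexamples for larger distance exponents and for three classes.

**Table 1.** Descriptions of optimal representations.

| Work | Objective | Labels | Description of the optimum |
|---|---|---|---|
| E and Wojtowytsch (2020) | Norm-constrained cross-entropy | Noiseless | One point per class |
| Sadeghi et al. (2022) | Reward minus penalty, with a linear kernel on features | General | Generalized eigenfunctions |
| Shi et al. (2025) | DFL | General | Assumed smooth and identifiable |
| This paper | DFL with Lipschitz heads and a strong reward | Binary, possibly noisy | Two atoms and a controlled remainder |

## 2 Related work

**Optimal fair representations.** The closest objective is that of Sadeghi et al. (2022), who also maximize label dependence minus sensitive dependence. They whiten the features and use a linear kernel on them, which yields an eigenvalue problem. We keep the nonlinear distance kernel, and our conclusion depends on its kink at zero. Zhao et al. (2022) and Kozdoba et al. (2024) study optimal trade-offs for other dependence measures. Menon and Williamson (2018) show that optimal fair classifiers threshold a combination of the label and group posteriors. Our bit has their form. What is new is that an optimal vector-valued representation reduces to it.

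**Collapse and fusion.** Neural collapse was observed by Papyan et al. (2020) and explained in unconstrained-feature models by Mixon et al. (2020) and E and Wojtowytsch (2020). In those models the input determines the label, and cross-entropy favors collapse. Here inputs with different posteriors merge even when cross-entropy favors separating them. That unsquared distances can fuse points exactly is familiar from sum-of-norms clustering, a convex problem (Dunlap and Mourrat, 2024). Carrillo et al. (2017) prove discreteness for minimizers of smooth, mildly repulsive interaction energies. Our interaction is nonsmooth and nonconvex, and its sign depends on the pair of inputs.

**Extremal distance covariance.** Lyons (2013) identifies two-point laws as the equality case in a bound on distance variance. Çamkıran (2023) bounds distance covariance sharply by the diameters of the supports. We fix the data distribution and show that exact atoms persist in the presence of a competing penalty and a predictive loss.

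**Downstream reuse.** The inheritance bound of Shi et al. (2025) holds for every bounded representation and for heads in a kernel-space ball. Gitiaux and Rangwala (2021) and Jovanović et al. (2023) obtain certificates for general heads by adding noise or restricting the encoder. In our setting discreteness follows from optimality.

## 3 Optimal representations in DFL

Let $X$ be a random vector, let $Y\in\{0,1\}$ have mean $\rho\in(0,1)$, and let $Z\in\mathbb R^d$ be bounded. Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed ball of radius $B_g$ in $\mathbb R^p$, with any $p\ge1$. Primes denote independent copies, and $\mathbb E[\xi;A]=\mathbb E[\xi\mathbf 1_A]$.

### 3.1 The joint objective

A *representation* is a $\mathbb B$-valued variable $R$ that is conditionally independent of $(Y,Z)$ given $X$. This includes deterministic and randomized encoders. For $\mu>0$ and $\lambda\ge0$, set

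$$
\mathcal J(R)=\mu\,\mathrm{DC}(\mathbf e_Y,R)-\lambda\,\mathrm{DC}(Z,R).
$$

For separation, replace $\mathrm{DC}(Z,R)$ by $\sum_k\omega_k\mathrm{DC}(Z,R\mid Y=k)$, with fixed weights $\omega_k\ge0$. All results in Section 4 cover both criteria.

We identify a head with its logit, so that $\ell(y,u)=\log(1+e^u)-yu$. Let $\mathcal F$ be any nonempty class of $L$-Lipschitz heads, such as the affine heads with slope at most $L$. Define $\mathcal C(R)=\inf_{f\in\mathcal F}\mathbb E\,\ell(Y,f(R))$.

Call $R$ *$\varepsilon$-optimal* if $\mathcal C(R)-\mathcal J(R)$ is within $\varepsilon$ of its infimum, and *optimal* if $\varepsilon=0$. Since $\ell$ is 1-Lipschitz in $u$, an $\varepsilon$-optimal $R$ satisfies

$$
\mathcal J(\widetilde R)-\mathcal J(R)\le L\,\mathbb E|\widetilde R-R|+\varepsilon
\tag{1}
$$

for every other representation $\widetilde R$ on the same probability space.

Markov kernels into a compact metric space form a compact set in the Young-measure topology, and deterministic kernels are dense when $X$ is atomless (Castaing et al., 2004). Both $\mathcal C$ and $\mathcal J$ are continuous in this topology. Optimal representations therefore exist, and for atomless $X$ randomization does not change the infimum.

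### 3.2 Distance covariance as a quadratic form

The kernel $\kappa(u,v)=\frac12(|u|+|v|-|u-v|)$ is positive semidefinite (Schoenberg, 1938). Its feature map $\phi$ satisfies $\|\phi(u)-\phi(v)\|^2=|u-v|$. For bounded random vectors, Sejdinovic et al. (2013) give

$$
\mathrm{DC}(Z,R)=4\big\|\mathbb E[(\phi(Z)-\mathbb E\phi(Z))\otimes\phi(R)]\big\|^2.
$$

Conditioning on $X$ yields

$$
\mathcal J(R)=\|\mathbb E[a\,\phi(R)]\|^2-\|\mathbb E[b\otimes\phi(R)]\|^2,
\tag{2}
$$

where

$$
a=(4\sqrt2\,\mu)^{1/2}(\eta(X)-\rho),\qquad b=2\sqrt\lambda\;\mathbb E[\phi(Z)-\mathbb E\phi(Z)\mid X].
$$

For separation, $b$ instead has the two components

$$
b_k=\frac{2\sqrt{\lambda\omega_k}}{\mathbb P(Y=k)}\,\mathbb E\big[\mathbf 1_{Y=k}\big(\phi(Z)-\mathbb E[\phi(Z)\mid Y=k]\big)\,\big|\,X\big].
$$

In both cases $a$ and $b$ are bounded, centered functions of $X$. Because the target is binary, $a$ is a scalar.

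### 3.3 The best bit

A *bit* is a $\{0,1\}$-valued, possibly randomized function of $X$. Let

$$
V=\max_{\text{bits }T}\mathcal J(T).
$$

The maximum exists by the same compactness. Fix a maximizer $S$, with any randomization drawn independently of everything else. Replacing $S$ by $1-S$ if necessary, take $\mathrm{Cov}(Y,S)\ge0$. Define the *score*

$$
w=a\,\mathbb E[aS]-\langle b,\mathbb E[bS]\rangle .
$$

**Proposition 3.1 (Threshold form).** *Almost surely, $S=1$ on $\{w>0\}$ and $S=0$ on $\{w<0\}$. Moreover, $\mathbb Ew_+=\mathbb Ew_-=V$.*

For binary $Z$ and the independence criterion,

$$
w=4\sqrt2\,\mu\,\mathrm{Cov}(Y,S)\,(\eta(X)-\rho)-4\lambda\,\mathrm{Cov}(Z,S)\,\big(\mathbb E[Z\mid X]-\mathbb EZ\big).
$$

For any bit $T$, $\mathrm{Cov}(Y,T)=\rho(1-\rho)(\mathrm{TPR}-\mathrm{FPR})$. Hence $S$ maximizes balanced accuracy among all classifiers whose fairness penalty is at most its own.

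## 4 Theoretical analysis

We first describe exact minimizers, then near-minimizers, and then retrained heads. Throughout this section $Y$ is binary and $V>0$. The proofs are in Appendices A–C.

### 4.1 Exact collapse

**Theorem 4.1 (One-bit collapse).** *Suppose $L\le10^{-4}V$, and let $R$ be optimal. There are points $r_0,r_1$ on the boundary of $\mathbb B$, with $|r_1-r_0|\ge(2-17L/V)B_g$, such that*

$$
\mathbb E\big[|w|;\,R\ne r_S\big]\le13L\;\mathbb P(R\ne r_S).
\tag{3}
$$

*Consequently,*

$$
\mathbb P(R\ne r_S)\le2\,\mathbb P(|w|\le26L).
\tag{4}
$$

*If $|w|>13L$ almost surely, then $R=r_S$ almost surely.*

Inequality (3) says that the inputs that escape collapse have average absolute score at most $13L$. It requires no smoothness or margin assumption.

To obtain a rate, fix $\lambda/\mu$, so that $S$ and $\bar w=w/\mu$ can be held fixed. If $\mathbb P(|\bar w|\le t)\le Ct^\alpha$ for all $t>0$, then for large $\mu$,

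$$
\mathbb P(R\ne r_S)\le2C(26L/\mu)^\alpha .
$$

The hypothesis can also hold uniformly in the fairness weight. Any bit $T$ with zero penalty gives $V\ge4\sqrt2\,\mu\,\mathrm{Cov}(Y,T)^2$ for every $\lambda$.

### 4.2 Collapse at finite resolution

A fitted encoder has positive excess risk and can move its features slightly at little cost. Collapse can then be guaranteed only above some scale.

**Theorem 4.2 (Near-minimizers).** *Let $R$ be $\varepsilon$-optimal. Let $0<\delta\le B_g$ satisfy $L+\varepsilon/\delta\le10^{-4}V$. There are points $r_0,r_1$ on the boundary of $\mathbb B$ such that*

$$
\mathbb E\big[|w|;\,|R-r_S|>\delta\big]\le320\,(L+\varepsilon/\delta).
$$

When $\delta=\varepsilon/L$ is admissible, the bound is $640L$. Thus, apart from that much score-weighted mass, the cluster radius is linear in the excess risk. The statement concerns fresh inputs and does not depend on how the encoder was fitted.

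### 4.3 Consequences for downstream retraining

**Corollary 4.3 (What a new head can extract).** *In Theorem 4.1, let $M=\mathbb P(R\ne r_S)$.*

*(i) Every attribute $A$ with $k$ values satisfies*
$$
I(A;R\mid S)\le H_2(M)+M\log k,
$$
*where $I$ is mutual information and $H_2$ is binary entropy.*

*(ii) Every measurable $h:\mathbb B\to[0,1]$ and all disjoint events $G_0,G_1$ of positive probability satisfy*
$$
\big|\mathbb E[h(R)\mid G_1]-\mathbb E[h(R)\mid G_0]\big|
\le\big|\mathbb E[S\mid G_1]-\mathbb E[S\mid G_0]\big|+\frac{M}{\min_j\mathbb P(G_j)}.
$$

Part (i) applies to the label itself. As $M\to0$, no retrained head can recover the confidence of the prediction beyond what $S$ reveals. This loss occurs even when $\lambda=0$, so the reward alone causes it.

Part (ii) is the corresponding benefit. Taking $G_j=\{Z=j\}$ bounds the demographic-parity gap of every head, including hard decision rules. Taking $G_j=\{Z=j,Y=k\}$ bounds its equalized-odds gaps.

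## 5 What drives the collapse?

The following results examine the size of the exceptional event, the distance exponent, and the number of classes. Their proofs are in Appendix D.

### 5.1 Sharpness of the exceptional probability

**Proposition 5.1.** *Let $\lambda=0$, $L>0$ and $\mathbb P(\eta(X)=\rho)=0$. Let $\mathcal F$ consist of all $L$-Lipschitz heads, or of all affine ones with slope at most $L$. There is $c>0$, independent of $\mu$, such that for all large $\mu$ every optimal $R$ satisfies*

$$
\mathbb P(|w|\le c)\le\mathbb P\big(R\notin\{r_0,r_1\}\big)\le2\,\mathbb P(|w|\le26L),
$$

*with $r_0,r_1$ as in Theorem 4.1.*

If $\eta(X)$ has a density bounded above and away from zero near $\rho$, the mass outside the two atoms is therefore of exact order $1/\mu$.

### 5.2 The distance exponent

**Proposition 5.2.** *Let $p\ge2$ and $1<\beta<2$, and replace $|R-R'|$ by $|R-R'|^\beta$ in the reward and the penalty. Let $\mathcal F$ consist of all $L$-Lipschitz heads. Suppose that the law of $\eta(X)$ has at least three support points, and that $\operatorname{logit}\eta(X)$ lies in an interval of length less than $2LB_g$. If $(2B_g)^{\beta-1}V>L$, then no optimal representation is supported on two points.*

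For example, take $\eta(X)$ uniform on $\{0.2,0.4,0.6,0.8\}$, $\lambda=0$ and $LB_g=2$. For large $\mu$, every optimum is two-valued when $\beta=1$. For each $\beta\in(1,2)$ and large $\mu$, none is.

### 5.3 The number of classes

**Proposition 5.3.** *Let $X$ be uniform on $[0,2\pi)$, with*

$$
\mathbb P(Y=k\mid X)=\tfrac13\big(1+\cos(X-2\pi k/3)\big),\qquad k=1,2,3.
$$

*Let $p\ge2$ and $\lambda=0$, and suppose that the loss of every head is $L$-Lipschitz in the representation. If $\mu\ge10^4L$, every optimal $R$ puts mass at least $10^{-3}$ outside every set of three points.*

Thus collapse to one point per class can fail however strong the reward is.

## 6 Conclusion

For binary targets, bounded features and Lipschitz heads, a strong distance-covariance reward reduces every optimal representation to one fairness-constrained decision, apart from a controlled exceptional event. The reward therefore limits what later heads can learn about both the sensitive attribute and the label.

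The results concern population optima and near-optima, and do not address gradient descent. They use a Lipschitz head class, whereas the oracle of Shi et al. (2025) is defined over all bounded measurable heads. The constant $10^{-4}$ is not optimized, and we do not claim that their experiments, which use $\mu=1$ and clip features to a cube, fall in our regime. The structure of multiclass optima remains open.

# Appendix

Divide $R$, the objective, $\varepsilon$ and $\delta$ by $B_g$. Since $\mathcal J$ is homogeneous of degree one, this preserves (1), $L$, $V$, $w$ and $\varepsilon/\delta$. We therefore take $B_g=1$, except in the proof of Proposition 5.2.

## A A decomposition and two inequalities

### A.1 Proof of Proposition 3.1

For bounded real variables $t$, define

$$
Q(t)=(\mathbb E[at])^2-\|\mathbb E[bt]\|^2 .
$$

By (2), a bit $T$ has $\mathcal J(T)=Q(T)=Q(\mathbb E[T\mid X])$. The associated bilinear form satisfies $Q(S,t)=\mathbb E[wt]$.

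First-order optimality of $S$ gives $\mathbb E[w(t-S)]\le0$ for every $[0,1]$-valued function $t$ of $X$. Taking $t=\mathbf 1_{w>0}$ proves the threshold form. Finally, $\mathbb Ew_+=\mathbb E[wS]=V$ and $\mathbb Ew=0$. ∎

### A.2 Decomposition of the objective

The form $Q$ has only one positive direction, so it satisfies the reverse Cauchy–Schwarz inequality of Aczél (1956):

$$
N(t):=\frac{(\mathbb E[wt])^2}{V}-Q(t)\ge0 .
$$

Indeed, $-N(t)=\min_cQ(t-cS)$, and $Q(t-cS)\le0$ at $c=\mathbb E[at]/\mathbb E[aS]$. The denominator is nonzero because $V>0$. Note also that $N(S)=0$.

For a continuous kernel $k$ on $\mathbb B$, put

$$
\mathcal N[k]=\mathbb E\Big[\Big(\frac{ww'}V-aa'+\langle b,b'\rangle\Big)k(R,R')\Big].
$$

If $k$ is positive semidefinite, it has an expansion $k(r,r')=\sum_jf_j(r)f_j(r')$ with uniformly bounded partial sums. Hence

$$
\mathcal N[k]=\sum_jN(f_j(R))\ge0 .
\tag{A.1}
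$$

Let $\kappa_o(r,r')=\kappa(r-o,r'-o)$ and $\mathcal N(R)=\mathcal N[\kappa_o]$. This does not depend on $o$, because $w,a,b$ are centered. It vanishes when $R$ is a function of $S$.

Let $\mathbb P_1$ and $\mathbb P_0$ be the probability measures with densities $w_+/V$ and $w_-/V$. Let $R_1,R_0$ be independent variables with the laws of $R$ under these measures. Define

$$
\begin{aligned}
\mathcal E(R)&=\|\mathbb E_1\phi(R)-\mathbb E_0\phi(R)\|^2\\
&=\mathbb E|R_1-R_0|-\tfrac12\mathbb E|R_1-R_1'|-\tfrac12\mathbb E|R_0-R_0'| .
\end{aligned}
$$

Applying the definition of $N$ to each coordinate of $\phi(R)$ gives

$$
\mathcal J(R)=V\mathcal E(R)-\mathcal N(R).
\tag{A.2}
$$

We use two 2-Lipschitz functions on $\mathbb B$:

$$
\psi(r)=\mathbb E_0|R-r|-\mathbb E_1|R-r|,\qquad
\Gamma(r)=2-\psi(r)=\mathbb E_1|R-r|+\mathbb E_0\big(2-|R-r|\big).
$$

Both terms of $\Gamma$ are nonnegative. Up to an additive constant, $\psi(r)$ equals $2\langle\mathbb E_1\phi(R)-\mathbb E_0\phi(R),\phi(r)\rangle$. Convexity of the squared norm therefore gives

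$$
V\mathcal E(\widetilde R)-V\mathcal E(R)\ge\mathbb E\big[w\,(\psi(\widetilde R)-\psi(R))\big].
\tag{A.3}
$$

### A.3 Random resets

Given $o\in\mathbb B$ and a continuous $\theta:\mathbb B\to[0,1]$, let $R^\theta$ equal $o$ with probability $\theta(R)$ and equal $R$ otherwise. Since $\kappa_o(o,\cdot)=0$,

$$
\mathcal N(R^\theta)=\mathcal N\big[(1-\theta(r))(1-\theta(r'))\,\kappa_o(r,r')\big].
\tag{A.4}
$$

The next lemma identifies resets that control $\mathcal N$, whatever the size of $\lambda$. Write $\tau_\delta(x)=x/(x+\delta)$ for $x\ge0$. This function is increasing, subadditive and $1/\delta$-Lipschitz, and it satisfies $(1-\tau_\delta(x))\,x=\delta\tau_\delta(x)$.

**Lemma A.1.** *In every dimension and for every $\delta>0$, the product of $\kappa(u,v)$ with each of*

$$
|u|+|v|,\qquad 1-\tau_\delta(|u|)\tau_\delta(|v|),\qquad\frac1{|u|+\delta}+\frac1{|v|+\delta}
$$

*is positive semidefinite.*

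*Proof.* All three products vanish if $u=0$ or $v=0$, so assume otherwise. Put $s=|u|+|v|$ and $G=|u||v|+\langle u,v\rangle$. Then $|u-v|^2=s^2-2G$ and $0\le2G/s^2\le1$. The binomial series gives

$$
s\kappa=\frac{s^2}2\Big(1-\sqrt{1-2G/s^2}\Big)=\sum_{j\ge1}c_j\,G^j\,s^{-(2j-2)},\qquad c_j>0 .
$$

Both $G$ and $s^{-1}=\int_0^\infty e^{-t|u|}e^{-t|v|}\,dt$ are positive semidefinite. By the Schur product theorem, so is $s\kappa$. The other two products equal

$$
\frac{\delta s\kappa+\delta^2\kappa}{(|u|+\delta)(|v|+\delta)}
\qquad\text{and}\qquad
\frac{s\kappa+2\delta\kappa}{(|u|+\delta)(|v|+\delta)},
$$

and are therefore positive semidefinite too. ∎

### A.4 The opposite cluster

**Lemma A.2.** *For every unit vector $o$ and every $r\in\mathbb B$,*

$$
\mathbb E_0\big[|o-R|-|r-R|\big]\ge1-|r|-4\sqrt{\Gamma(o)}\;|r-o| .
$$

*Proof.* Let $F(s)=|o-s|-|r-s|$, so that $F(-o)\ge1-|r|$. We claim that

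$$
|F(s)-F(-o)|\le2|r-o|\,|s+o| .
$$

If $|s+o|\ge1$, this follows from $|F|\le|r-o|$. Otherwise the segment from $-o$ to $s$ stays at distance at least 1 from $o$. The inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|u|$ then gives $|\nabla F|\le2|r-o|$ on the segment, except possibly at one point. This proves the claim.

For $s\in\mathbb B$, the parallelogram law gives $|s+o|^2\le4-|s-o|^2\le4(2-|s-o|)$. Hence $\mathbb E_0|R+o|\le2\sqrt{\Gamma(o)}$, and the lemma follows. ∎

## B Collapse at every scale

Let $R$ be $\varepsilon$-optimal and fix $\delta_0\in(0,1]$. Suppose that

$$
\zeta:=\frac{L+\varepsilon/\delta_0}{V}\le10^{-4},
$$

and define

$$
m(\delta)=\min_{|o|=1}\mathbb E_1\,\tau_\delta(|R-o|).
$$

**Lemma B.1.** *For every $\delta\in[\delta_0,1]$, we have $m(\delta)\le80\zeta$, and every minimizing $o$ satisfies $\Gamma(o)\le16\zeta$.*

*Proof.* We show that $m(1)$ is small and that $m$ never takes a value in $(80\zeta,0.03]$.

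**Step 1: coarse concentration.** For a unit vector $e$, the representation $(2S-1)e$ has $\mathcal J=2V$. Comparing it with $R$ in (1) and using (A.2) gives

$$
(2-\mathcal E(R))+\mathcal N(R)/V\le2\zeta .
$$

Both terms are nonnegative. It follows that

$$
\mathcal N(R)\le2\zeta V,\qquad\mathbb E_1\Gamma(R)\le2(2-\mathcal E(R))\le4\zeta .
\tag{B.1}
$$

Choose $r$ with $\Gamma(r)\le4\zeta$, and let $\hat r$ be a nearest unit vector. Since $1-|r|\le2-|R-r|$, we have $\mathbb E_1|R-\hat r|\le\Gamma(r)$. Thus

$$
\delta\,m(\delta)\le4\zeta\qquad\text{for all }\delta>0 .
\tag{B.2}
$$

Now fix $\delta\in[\delta_0,1]$ with $m=m(\delta)\le1/4$. Let $o$ be a minimizer, and write $\tau(r)=\tau_\delta(|r-o|)$. Multiply $\Gamma(o)\le\Gamma(R)+2|R-o|$ by $1-\tau(R)$ and take $\mathbb E_1$. This gives $(1-m)\Gamma(o)\le4\zeta+2\delta m\le12\zeta$, so

$$
\Gamma(o)\le16\zeta,\qquad4\sqrt{\Gamma(o)}\le0.16 .
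\tag{B.3}
$$

**Step 2: the gain from contracting one cluster.** Regard $\mathcal E$ as a function of the laws of $R_1$ and $R_0$. Reset $R_1$ to $o$ with probability $1-\tau(R_1)$, leave $R_0$ unchanged, and call the resulting value $\widetilde{\mathcal E}$.

By Lemma A.2 and (B.3), the term $\mathbb E|R_1-R_0|$ increases by at least

$$
\mathbb E_1\big[(1-\tau(R))(1-|R|)\big]-0.16\,\delta m .
$$

For the within-cluster term, put

$$
x=|R_1-o|/\delta,\qquad y=|R_1'-o|/\delta,\qquad z=|R_1-R_1'|/\delta .
$$

Independent resets reduce the expected distance of this pair by $\delta$ times

$$
\frac{(1+x+y)z-x^2-y^2}{(1+x)(1+y)} .
\tag{B.4}
$$

Assume by symmetry that $x\ge y$. Since $z\ge x-y$, the numerator is at least $z-2y^2\ge z-2xy$. Also $1+x\le(1+z)(1+y)$ and $\tau_1(z)\le2\tau_1(x)$, so

$$
\frac z{(1+x)(1+y)}\ge\tau_1(z)\big(1-\tau_1(y)\big)^2\ge\tau_1(z)-4\tau_1(x)\tau_1(y).
$$

Therefore (B.4) is at least $\tau_1(z)-6\tau_1(x)\tau_1(y)$. Combining the two terms,

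$$
\frac{\widetilde{\mathcal E}-\mathcal E(R)}\delta\ge\tfrac12\,\mathbb E_1H(R)-3m^2-0.16\,m,
$$

where

$$
H(r)=\mathbb E_1\tau_\delta(|R-r|)+\frac{2(1-\tau(r))(1-|r|)}\delta .
$$

We claim that $H\ge m$ on $\mathbb B$.

- If $|r-o|\le\delta$, then $2(1-\tau(r))\ge1$. Comparison with a nearest unit vector gives $\mathbb E_1\tau_\delta(|R-r|)\ge m-(1-|r|)/\delta$.
- If $|r-o|>\delta$, subadditivity gives $\mathbb E_1\tau_\delta(|R-r|)\ge\frac12-m\ge m$.

This proves the claim, and hence

$$
\widetilde{\mathcal E}-\mathcal E(R)\ge\delta\,(0.34\,m-3m^2).
\tag{B.5}
$$

**Step 3: a competitor that controls the penalty.** To use Lemma A.1, the same reset must be applied to all inputs. It must also nearly fix the opposite cluster. Take

$$
\theta(r)=1-\Big(1+\frac\delta2\Big)\tau(r)=\frac{\delta\,(1-|r-o|/2)}{|r-o|+\delta}\in[0,1].
$$

Under $\mathbb P_1$, this differs from the reset probability in Step 2 by at most $\delta/2$. The two resulting laws are therefore within Wasserstein-1 distance $\frac\delta2\mathbb E_1|R-o|$. Under $\mathbb P_0$, the reset moves $R$ by an expected distance of at most $\frac\delta2\mathbb E_0(2-|R-o|)$. Since $\mathcal E$ is 2-Lipschitz in each law,

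$$
\mathcal E(R^\theta)\ge\widetilde{\mathcal E}-\delta\,\Gamma(o)\ge\widetilde{\mathcal E}-16\,\delta\zeta .
$$

By (A.1), (A.4), Lemma A.1 and (B.1),

$$
\mathcal N(R^\theta)\le(1+\delta/2)^2\,\mathcal N(R)\le\mathcal N(R)+2.5\,\delta\zeta V .
$$

Finally, $\mathbb E|R^\theta-R|\le\delta$, so (1) gives $\mathcal J(R^\theta)-\mathcal J(R)\le L\delta+\varepsilon\le\delta\zeta V$. Combining these three estimates with (A.2) and (B.5),

$$
0.34\,m-3m^2\le19.5\,\zeta .
\tag{B.6}
$$

**Step 4: continuation in the scale.** If $m(\delta)\le0.03$, then (B.6) gives $m(\delta)\le80\zeta\le0.008$. The function $m$ is continuous on $[\delta_0,1]$, and $m(1)\le4\zeta$ by (B.2). Hence $m\le80\zeta$ on the whole interval, and (B.3) applies at every scale. ∎

**Proof of Theorem 4.2.** Apply Lemma B.1 with $\delta_0=\delta$, and let $r_1$ be a minimizing vector. Since $\tau_\delta(x)\ge1/2$ for $x\ge\delta$,

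$$
\mathbb E\big[w_+;\,|R-r_1|>\delta\big]\le160\,\zeta V .
$$

Replacing $S$ by $1-S$ exchanges $\mathbb P_0$ and $\mathbb P_1$, and the proof did not use the sign convention for $S$. This gives a point $r_0$ with the same bound for $w_-$. Add the two bounds. ∎

## C Exact collapse

### C.1 Proof of Theorem 4.1

Now $\varepsilon=0$, so Lemma B.1 holds at every scale $\delta\in(0,1]$ with $\zeta=L/V$.

**Step 1: two atoms.** Choose $\delta_j\downarrow0$ such that the minimizing unit vectors $o_j$ converge to a point $r_1$. For fixed $\delta$ and large $j$,

$$
\mathbb E_1\tau_\delta(|R-o_j|)\le m(\delta_j)\le80\zeta .
$$

Let $j\to\infty$ and then $\delta\downarrow0$. We obtain

$$
\mathbb P_1(R\ne r_1)\le80\zeta,\qquad\Gamma(r_1)\le16\zeta .
$$

Symmetrically, there is a unit vector $r_0$ with $\mathbb P_0(R\ne r_0)\le80\zeta$. Put $D=|r_1-r_0|$. Since $\Gamma(r_1)\ge(1-80\zeta)(2-D)$, we have $D\ge2-17\zeta>1.99$.

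**Step 2: a linear cost for leaving an atom.** For every $r\in\mathbb B$, the atom at $r_1$ and the triangle inequality give

$$
\mathbb E_1\big[|R-r|-|R-r_1|\big]\ge(1-160\zeta)\,|r-r_1| .
$$

Adding Lemma A.2, and arguing symmetrically at $r_0$, yields

$$
\psi(r_1)-\psi(r)\ge0.8\,|r-r_1|,\qquad\psi(r)-\psi(r_0)\ge0.8\,|r-r_0| .
\tag{C.1}
$$

Let $M=\mathbb P(R\ne r_S)$ and $W=\mathbb E[|w|\,|R-r_S|]$. Compare $R$ with $r_S$, for which $\mathcal N=0$. By (1), (A.2), (A.3) and (C.1),

$$
0.8\,W+\mathcal N(R)\le L\,\mathbb E|R-r_S|\le2LM .
\tag{C.2}
$$

**Step 3: removing the distance weight.** The quantity $W$ gives little weight to points close to an atom. To count those points fully, we reset at a rate inversely proportional to distance. With $x=|r-r_1|$ and $\delta>0$, define

$$
q=\Big(1-\frac xD\Big)^2,\qquad
\chi=\frac q{x+\delta}=\frac{(1+\delta/D)^2}{x+\delta}+\frac x{D^2}-c_\delta,
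\qquad c_\delta=\frac2D+\frac\delta{D^2}.
$$

Lemma A.1 applies to both nonconstant terms of $\chi$. By (A.1),

$$
\mathcal N\big[(\chi(r)+\chi(r'))\,\kappa_{r_1}(r,r')\big]\ge-2c_\delta\,\mathcal N(R).
$$

Reset to $r_1$ with probability $\theta=t\chi$, for small $t>0$. By (A.4),

$$
\mathcal N(R^\theta)-\mathcal N(R)\le2tc_\delta\,\mathcal N(R)+O(t^2).
$$

Insert this and (A.3) into (1), divide by $t$, and let $t\downarrow0$. With $x,q,\chi$ evaluated at $R$, this gives

$$
\mathbb E\big[w\chi\,(\psi(r_1)-\psi(R))\big]\le2c_\delta\,\mathcal N(R)+L\,\mathbb E[\chi x].
$$

We have $0.8x\le\psi(r_1)-\psi(R)\le2x$. As $\delta\downarrow0$, the product $\chi x$ increases to $q\mathbf 1_{x>0}$. This limit is at most 1 and vanishes at both $r_0$ and $r_1$, so its expectation is at most $M$. Therefore

$$
0.8\,\mathbb E[w_+q;\,x>0]\le2\,\mathbb E[w_-q]+\frac4D\,\mathcal N(R)+LM .
$$

Now use $q\le|1-x/D|\le|R-r_0|/D$ and $1-q\le2x/D$. Together with (C.2), these give

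$$
0.8\,\mathbb E[w_+;\,R\ne r_1]\le\frac2D\,W+\frac4D\,\mathcal N(R)+LM\le\Big(\frac8D+1\Big)LM .
$$

Hence $\mathbb E[w_+;R\ne r_1]\le6.3\,LM$. Adding the symmetric bound proves (3).

**Step 4: the probability bound.** If $L>0$, Markov's inequality and (3) give

$$
\mathbb P(R\ne r_S,\ |w|>26L)\le M/2,
$$

which implies (4). If $L=0$, then (3) gives $M\le\mathbb P(w=0)$. Finally, if $|w|>13L$ almost surely, (3) forces $M=0$. ∎

### C.2 Proof of Corollary 4.3

Let $U=\{R\ne r_S\}$. By the chain rule,

$$
I(A;R\mid S)\le H_2(M)+I(A;R\mid S,\mathbf 1_U).
$$

Outside $U$, the variable $R$ is determined by $S$, so the last term is at most $M\log k$. This proves (i).

For (ii), replacing $h(R)$ by $h(r_S)$ changes its conditional mean on $G_j$ by at most $\mathbb P(U\mid G_j)$. By disjointness, these two errors sum to at most $M/\min_j\mathbb P(G_j)$. The gap of $h(r_S)$ is $|h(r_1)-h(r_0)|\le1$ times the gap of $S$. ∎

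## D Proofs for Section 5

### D.1 Proof of Proposition 5.1

When $\lambda=0$, we have $\mathcal N\equiv0$ and $S=\mathbf 1_{\eta>\rho}$. The score $w$ is a fixed positive multiple of $\mu(\eta-\rho)$. Theorem 4.1 gives the upper bound. It also gives $M\to0$ and $D\to2$ as $\mu\to\infty$, uniformly over optimal representations.

An optimal head $f$ exists by the Arzelà–Ascoli theorem. It is bounded uniformly in $\mu$, since its oscillation is bounded, its risk is at most that of the zero head, and both labels occur. The pair $(f(r_0),f(r_1))$ therefore converges to the unique minimizer $(u_0,u_1)$ of $\mathbb E\ell(Y,u_S)$ under the Lipschitz constraint between two antipodal points. Here we use strict convexity, and the fact that affine heads approximate every feasible pair as $D\to2$.

Let $\sigma$ be the logistic function and $u_*=\operatorname{logit}\rho$. Optimality under a common shift gives $\mathbb E\sigma(u_S)=\rho$. If $u_1\le u_0$, then $\sigma(u_1)\le\rho<\mathbb E[Y\mid S=1]$, and a small increase of $u_1$ would be feasible and would reduce the risk. Thus $u_0<u_*<u_1$.

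For large $\mu$, there is consequently a point $r_*$ on the segment $[r_0,r_1]$ with $f(r_*)=u_*$. The function $\ell_\rho(u)=\log(1+e^u)-\rho u$ is uniquely minimized at $u_*$. Hence $\ell_\rho(f(r_j))-\ell_\rho(u_*)$ is bounded below by a positive constant for $j=0,1$.

Move the event $G=\{|w|\le c,\ R\in\{r_0,r_1\}\}$ to $r_*$. We have

$$
\mathbb E[\ell(Y,u)\mid X]=\ell_\rho(u)-(\eta-\rho)u,
$$

and $|\eta-\rho|=O(c/\mu)$ on $G$. The move therefore reduces $\mathcal C$ by at least $(c_0-O(c/\mu))\,\mathbb P(G)$, where $c_0>0$ depends on neither $c$ nor $\mu$. By (A.3) and $|\psi|\le2$, it reduces $\mathcal J$ by at most $4c\,\mathbb P(G)$. With $c=c_0/8$ and $\mu$ large, optimality forces $\mathbb P(G)=0$. ∎

### D.2 Proof of Proposition 5.2

Here we keep the radius $B_g$. The modified dependence term is

$$
\mathcal J_\beta(R)=-\tfrac12\,\mathbb E\big[(aa'-\langle b,b'\rangle)\,|R-R'|^\beta\big].
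$$

Comparison with an antipodal encoding of $S$ shows that every optimum has $\mathcal J_\beta(R)\ge(2B_g)^\beta V-2B_gL>0$.

Suppose that an optimum has the form $R=r_T$ for a bit $T$, and put $D=|r_1-r_0|$. Then $\mathcal J_\beta(R)=D^\beta Q(T)$ is strictly increasing in $D$, while $\mathcal C(R)$ is nonincreasing in $D$. Thus $D=2B_g$. By the assumption on $\eta$, the best logits $u_j=\operatorname{logit}\mathbb E[Y\mid T=j]$ satisfy the Lipschitz constraint strictly.

For some $j$, the posterior $\eta$ is nonconstant on $\{T=j\}$. The event $G=\{T=j,\ \eta>\sigma(u_j)\}$ then has positive probability. Move $G$ to a point of the sphere at distance $s$ from $r_j$. Its distance from $r_{1-j}$ changes by $O(s^2)$, so $\mathcal J_\beta$ changes by $O(s^\beta)$.

Assign the logit $u_j+Ls$ to the new point. For small $s$, the three values satisfy the Lipschitz constraint and so extend to a head on $\mathbb B$. The risk falls by

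$$
Ls\;\mathbb E[\eta-\sigma(u_j);\,G]+O(s^2).
$$

Since $\beta>1$, this contradicts optimality for small $s$. ∎

### D.3 Proof of Proposition 5.3

Using $|\mathbf e_Y-\mathbf e_{Y'}|=\sqrt2\,(1-\langle\mathbf e_Y,\mathbf e_{Y'}\rangle)$ and centering, we find

$$
\mathcal J(R)=\frac{\sqrt2\,\mu}6\,J(R),\qquad J(R)=-\mathbb E\big[\cos(X-X')\,|R-R'|\big].
$$

The representation $(\cos X,\sin X,0,\dots,0)$ has $J=4/(3\pi)$. By (1), every optimum satisfies

$$
J(R)\ge\frac4{3\pi}-\frac{6\sqrt2\,L}\mu>0.4235 .
\tag{D.1}
$$

Suppose that $\widetilde R$ takes values in three points $v_1,v_2,v_3\in\mathbb B$, with probabilities $p_1,p_2,p_3$. By the triangle inequality, we can write $|v_j-v_k|=s_j+s_k$ with $s_j\ge0$. The squared side lengths sum to at most 9, so

$$
s_j+s_k\le2,\qquad s_1+s_2+s_3\le\tfrac{3\sqrt3}2<2.6 .
$$

Among events of a given probability, an arc maximizes the modulus of the first Fourier coefficient. With $q_j=\sin^2(\pi p_j)$, it follows that

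$$
J(\widetilde R)=2\sum_js_j\,\big|\mathbb E[e^{iX};\,\widetilde R=v_j]\big|^2\le\frac2{\pi^2}\sum_js_jq_j .
$$

Let $q_1$ be the largest of the $q_j$, and put $\Delta=q_2+q_3-q_1$. If $\Delta\le0$, then

$$
\sum_js_jq_j=q_2(s_1+s_2)+q_3(s_1+s_3)-\Delta s_1\le2q_1\le2 .
$$

If $\Delta>0$, then

$$
\sum_js_jq_j=\Delta\sum_js_j+(q_1-q_3)(s_1+s_2)+(q_1-q_2)(s_1+s_3)\le2q_1+0.6\Delta .
$$

Let $c=|\cos\pi p_1|$. Then $q_1=1-c^2$ and

$$
q_2+q_3=1+\cos(\pi p_1)\cos(\pi(p_2-p_3))\le1+c .
$$

Hence $2q_1+0.6\Delta\le2+0.6c-1.4c^2<2.065$. In both cases, $J(\widetilde R)<0.4185$.

Finally, suppose that an optimal $R$ has mass $t$ outside three points. Moving that mass to one of them changes $J$ by at most $4t$. By (D.1), $4t>0.005$, so $t>10^{-3}$. ∎
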